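# Fiscal stimulus and bankruptcy risk: a sharp cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Governments lend to companies in a crisis in order to keep them alive. Ernst, Imerman, Shepp and Zhou proved that loans at a bounded rate raise the value of a dividend-paying firm with Brownian earnings, and conjectured that such loans also lower its discounted bankruptcy probability. We prove the conjecture, and then determine how badly it can fail when the firm also suffers sudden losses. Let earnings be any spectrally negative Lévy process with a Brownian part and positive finite mean. If the discounted bankruptcy probability of an optimally run firm is $q$ without loans, then with loans it is at most $(6q)^{1/3}+O(q^{2/3})$. Explicit jump-diffusions show that the exponent and the constant are sharp as $q\to0$, for every positive loan rate. For well-capitalized firms, we also show that loans shorten the discounted lifetime by at most a squared logarithmic factor, and that this order is attained. Between two positive loan rates, no bound uniform in the rates exists.

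*Keywords:* Dividend problem; Radner–Shepp model; fiscal stimulus; ruin; scale function.

*MSC:* 60G51, 93E20, 91G50.

## 1. Introduction

This paper asks how much a government loan program can increase the bankruptcy risk of the firm that it supports. A firm that can borrow recovers faster from bad luck, but it also has less reason to hold cash. We compare these two effects in the model of Ernst et al. (2022), extended to allow sudden losses.

Let the firm's cumulative earnings be a Lévy process $Y$ with $Y(0)=0$ and
$$
\psi(\lambda)=\log \mathsf E e^{\lambda Y(1)}=\mu\lambda+\frac{\sigma^2}{2}\lambda^2+\int_0^\infty(e^{-\lambda z}-1+\lambda z)\,\nu(dz),\qquad \lambda\ge0 .
$$
Throughout, we assume that $\mu>0$, $\sigma>0$ and $\int (z\wedge z^2)\,\nu(dz)<\infty$. The measure $\nu$ describes the losses, and $\nu=0$ is the original model. With initial cash $x>0$, cumulative dividends $Z_+$ and cumulative loans $Z_-$, the reserve is
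$$
X(t)=x+Y(t)+Z_-(t)-Z_+(t).
$$
Bankruptcy occurs at $\tau=\inf\{t\ge 0:X(t)\le0\}$, at which time $X$ and $Z_\pm$ are frozen. For a maximal loan rate $c\ge0$, the class $\mathcal A_c$ consists of the policies adapted to the augmented filtration of $Y$ that satisfy the following conditions.

- (A1) $Z_+$ is càdlàg and nondecreasing, with $Z_+(0-)=0$.
- (A2) $\Delta Z_+(t)\le (X(t-)+\Delta Y(t))^+$, where $X(0-)=x$.
- (A3) $Z_-$ is absolutely continuous, with $Z_-(0)=0$ and $0\le Z_-'\le c$.

Given an interest rate $r>0$, the net value of the firm is
$$
V_c(x)=\sup_{\mathcal A_c}\ \mathsf E\int_{[0,\tau]}e^{-rt}\,[dZ_+(t)-dZ_-(t)].
$$

We write $g_c(x)=\mathsf E e^{-r\tau}$ for the *discounted bankruptcy probability* under an optimal policy. It is the probability of bankruptcy before an independent exponential time of rate $r$. We call $s_c(x)=1-g_c(x)$ the *discounted lifetime*. We need neither existence nor uniqueness of optimal policies. Except in Proposition 1, $g_c(x)$ may be any limit point of $\mathsf E e^{-r\tau}$ along a maximizing sequence, and our statements hold for every such choice.

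On the basis of numerical evidence, Ernst et al. (2022, Section 5.1) conjectured that $g_c(x)$ decreases in $c$ when $\nu=0$, $\mu>r$ and $x$ is at most the no-loan dividend barrier. We prove this for all $\mu>0$ and $x>0$.

With jumps the conclusion is false, and our main results measure the failure. Fix $c>0$ and let
$$
\Gamma_c(q)=\sup\{g_c(x):\ g_0(x)\le q\},
$$
where the supremum is over all $(x,\mu,\sigma,\nu)$. We prove that
$$
\Gamma_c(q)=(6q)^{1/3}+O(q^{2/3})\qquad\text{as } q\downarrow0. \tag{1}
$$
The bounds are explicit. For example, loans can raise a discounted bankruptcy probability of $0.1\%$ to more than $17.3\%$, but never to $19.5\%$.

We also treat fragile firms, for which $s_0$ is small. If the initial cash exceeds a level $b_0$ defined in Section 2, then $s_c$ is at least an absolute constant times $s_0/\log^2(e/s_0)$. The examples used for (1) show that this order is sharp too.

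Section 2 collects known results and reformulates the control problem. Section 3 gives the universal bounds, and Section 4 gives the examples that match them. Section 5 interprets the results. The longer proofs are in Section 6.

## 2. Preliminaries

By changing the unit of time, **we take $r=1$ from now on**.

### 2.1. Solution to the Brownian model

Let $\nu=0$ and $\mathcal L_c=\frac{\sigma^2}{2}\partial_x^2+(\mu+c)\partial_x-1$. Ernst et al. (2022, Theorem 1 and Propositions 1–2) showed that it is optimal to borrow at rate $c$ and to pay dividends at a reflecting barrier $\hat a_c>0$, which decreases in $c$. The function $V_c$ is $C^2$ and satisfies
$$
\mathcal L_cV_c=c\ \text{ on }[0,\hat a_c],\qquad V_c(0)=0,\qquad V_c'=1\ \text{ on }[\hat a_c,\infty). \tag{2}
$$
Their explicit solution has $V_c''<0$ on $[0,\hat a_c)$. Under this policy, $g_c$ is the unique solution of $\mathcal L_cg=0$ on $[0,\hat a_c]$ with $g(0)=1$ and $g'(\hat a_c)=0$, and it is constant beyond $\hat a_c$.

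### 2.2. The model with jumps

Let $W$ be the scale function of $Y$, whose Laplace transform is $1/(\psi(\lambda)-1)$ for large $\lambda$. Since $\sigma>0$, we have $W\in C^1[0,\infty)$, $W(0)=0$ and $W'>0$. Suppose that the firm does not borrow, starts at $y$, and pays dividends at the barrier $y$. Its expected discounted dividends and its discounted bankruptcy probability are, respectively,
$$
\frac{W(y)}{W'(y)}\qquad\text{and}\qquad G(y)=1+\int_0^yW(u)\,du-\frac{W(y)^2}{W'(y)}; \tag{3}
$$
see Avram et al. (2007, Proposition 1 and equation (3.10)). Its bankruptcy time is the first time that the drawdown $\sup_{u\le t}Y(u)-Y(t)$ reaches $y$. As $\sigma>0$, this is almost surely also the first time that the drawdown exceeds $y$.

Barrier policies need not be optimal when there are jumps, so we work with arbitrary policies. To each policy we associate
$$
m(A)=\mathsf E\int_0^\tau e^{-t}\mathbf 1_A(X(t))\,dt,\qquad s=m(0,\infty)=1-\mathsf Ee^{-\tau},\qquad \gamma=\mathsf E[e^{-\tau};X(\tau)=0].
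$$
Put $\bar\nu(y)=\nu(y,\infty)$ and
$$
k(y)=\mu-y+\int_0^\infty(z-y)^+\,\nu(dz),\qquad y>0 .
$$
This function is continuous and strictly decreasing to $-\infty$. It is the profit rate, less the interest forgone on the reserve, plus the losses that limited liability leaves unpaid.

**Lemma 1.** *Every policy in $\mathcal A_c$ has net value $x+\int k\,dm$, and satisfies*
$$
\int(1+\bar\nu)\,dm=1-\gamma. \tag{4}
$$

*Proof.* We have $X(\tau)<0$ exactly when a loss exceeds the current reserve. The compensation formula therefore gives
$$
\mathsf E[e^{-\tau};X(\tau)<0]=\int\bar\nu\,dm,\qquad -\mathsf E[e^{-\tau}X(\tau)]=\iint(z-y)^+\nu(dz)\,m(dy).
$$
The first identity is (4). Next, integrate $e^{-t}X(t)$ by parts up to $t\wedge\tau$ and let $t\to\infty$, using $0<X(t)\le x+Y(t)+ct$ for $t<\tau$. This shows that the net value is $x+\int(\mu-y)\,m(dy)-\mathsf E[e^{-\tau}X(\tau)]$. $\square$

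Set $F_c(x)=V_c(x)-x$ for $x>0$ and $F_c(x)=0$ for $x\le0$. Since lump-sum dividends are allowed, $F_c$ is nonnegative and nondecreasing. It is bounded, because $Z_+(t)-Z_-(t)\le x+\sup_{u\le t}Y(u)$. Let $\beta_c=\sup F_c$. A barrier below $\mu$ shows that $\beta_c\ge\beta_0>0$.

We use the standard dynamic programming principle. For any policy in $\mathcal A_c$, let
$$
M(t)=\int_0^{t\wedge\tau}e^{-u}k(X(u))\,du+e^{-t}F_c(X(t)).
$$
After the integration by parts in Lemma 1, the principle states that for all stopping times $T\le T'\le\infty$,
$$
F_c(x)\ \ge\ \mathsf EM(T)\ \ge\ \mathsf EM(T')\ \ge\ \int k\,dm. \tag{5}
$$
For $c=0$, see Avram et al. (2015, Proposition 3.1 and Lemma 3.3). The same argument applies for $c>0$, since (A3) is preserved under time shifts and concatenation of policies. Only Theorem 2 needs (5) with $c>0$.

**Lemma 2.** *There is a unique $b_c>0$ with $k(b_c)=\beta_c$. We have $F_c=\beta_c$ on $(b_c,\infty)$, and every policy in $\mathcal A_c$ satisfies*
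$$
\int(\beta_c-k)^+\,dm\ \le\ F_c(x)-\int k\,dm. \tag{6}
$$

*Proof.* See Section 6.1. $\square$

Thus an optimally run firm spends no time above $b_c$. We call a firm *well-capitalized* if $x>b_0$.

### 2.3. Literature review

The Brownian model without loans is that of Radner and Shepp (1996). For dividend problems with jumps, and for the failure of barrier policies, see Azcue and Muler (2005) and Avram et al. (2007, 2015). Borrowing at the full rate turns our problem into a dividend problem with a larger drift and a terminal value. Such problems were solved for particular loss distributions by Thonhauser and Albrecher (2007) and Loeffen (2009).

Hernández et al. (2018) impose a constraint on $\mathsf Ee^{-r\tau}$, whereas we bound the value that an unconstrained firm chooses. With costly capital injections of unlimited size, one asks instead whether the firm should be rescued at all; see Løkka and Zervos (2008) and Mastromonaco et al. (2026). Two recent preprints, arXiv:2612.42417 and arXiv:2612.42938, show in other models that additional funds can increase default risk. We know of no earlier resolution of the conjecture of Ernst et al., and of no comparison between $g_c$ and $g_0$ that is uniform over loss distributions.

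Two of our tools are standard: rewriting dividends as a running reward, as in Lemma 1, and the renewal equation (10) for $W$. Our examples borrow the idea of the equal-revenue distribution from auction theory (see Hartline and Roughgarden, 2009), under which a whole interval of decisions is equally profitable.

## 3. Bounds on the bankruptcy probability $g_c(x)$

We first settle the conjecture.

**Proposition 1.** *Let $\nu=0$, and let $g_c$ correspond to the optimal policy of Section 2.1. For every $\mu>0$ and $x>0$, the map $c\mapsto g_c(x)$ is strictly decreasing on $[0,\infty)$.*

*Proof.* Differentiating (2) shows that $g_c(x)=V_c'(x)/V_c'(0)$. Let $c_1<c_2$, and use the subscripts $1,2$ for the corresponding objects. Since $V_2\ge V_1$ and both vanish at $0$, we have $V_2'(0)\ge V_1'(0)>1$. If these derivatives were equal, (2) would give
$$
\tfrac{\sigma^2}{2}(V_2-V_1)''(0)=(c_2-c_1)(1-V_1'(0))<0,
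$$
which contradicts $V_2\ge V_1$. Hence, for $x\ge\hat a_2$,
$$
g_2(x)=1/V_2'(0)<1/V_1'(0)\le g_1(x).
$$
The function $u=g_1-g_2$ thus has $u(0)=0$ and $u(\hat a_2)>0$. On $(0,\hat a_2)$ it satisfies $\mathcal L_{c_2}u=(c_2-c_1)g_1'<0$. At a nonpositive interior minimum we would have $\mathcal L_{c_2}u\ge0$. Therefore $u>0$ on $(0,\hat a_2)$ as well. $\square$

We now allow any $\nu$. Define
$$
B(\theta)=\frac{\theta^3/6}{1+\theta+\theta^2/2+\theta^3/6},\qquad\theta\ge0 .
$$
This is Erlang's loss function with three servers. It increases from $0$ to $1$, and we set $B^{-1}(1)=\infty$.

**Theorem 1.** *Let $\theta=b_0/\beta_0$. For every $x>0$ and $c\ge0$,*

1. $g_0(x)\ge B(\theta)$;
2. $g_c(x)\le g_0(x)+\theta$.

*Consequently, $g_c(x)\le g_0(x)+B^{-1}(g_0(x))$.*

*Proof.* Part 1 is proved in Section 6.2. For part 2, write $b=b_0$ and $\beta=\beta_0$. Along a maximizing sequence without loans, (6) gives $\int(\beta-k)^+dm\to0$. Hence $F_0(x)\ge\beta s_0(x)$.

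On the other hand, $(z-y)^+\le(z-b)^++b\,\mathbf 1_{\{z>y\}}$ and $k(b)=\beta$, so $k(y)\le\beta+b(1+\bar\nu(y))$. By (4), every policy in $\mathcal A_c$ has $\int k\,dm\le\beta s+b$. It follows that
$$
\beta s_0(x)\le F_0(x)\le F_c(x)\le\beta s_c(x)+b. \qquad\square
$$

The resulting bound on $g_c$ is informative only when $g_0$ is small. The next theorem applies to well-capitalized firms at every level of risk.

**Theorem 2.** *There is an absolute constant $K$ such that, for every $x>b_0$ and $c\ge0$,*
$$
s_c(x)\ \ge\ \frac{s_0(x)}{K\log^2(e/s_0(x))}.
$$

*Proof.* See Section 6.3. $\square$

## 4. Choice of the loss distribution

One family of jump-diffusions shows that both theorems are sharp. Fix $\theta>0$ and a threshold loan rate $c_*\ge0$. For small $\varepsilon>0$, put
$$
L=\log\frac1\varepsilon,\qquad \delta=\varepsilon\sqrt L,\qquad \eta=\frac{2\varepsilon(L-\sqrt L)}{e^\theta+c_*},
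$$
and consider the firm with
$$
\sigma^2=2\varepsilon,\qquad \mu=1+\theta+\delta,\qquad \nu(dz)=e^{\theta-z}\mathbf 1_{(\eta,\theta)}(z)\,dz. \tag{7}
$$
Its losses arrive at a finite rate and have a truncated exponential law. Let
$$
S(y)=e^{-\theta}\left(1+\theta+\theta y-y^2/2\right),\qquad 0\le y\le\theta .
$$

**Theorem 3.** *For the firm (7) and every fixed $x>0$, the following hold as $\varepsilon\downarrow0$.*

1. $\limsup g_0(x)\le1-S(x\wedge\theta)$, *and* $\limsup b_0\le\theta$.
2. *If $c_*>0$, then* $\limsup g_{c_*}(x)\le e^{2\theta}/c_*$.
3. *For every fixed $c>c_*$,* $\liminf g_c(x)\ge1-e^{-\theta}$.

*Proof.* See Section 6.4. $\square$

Take $c_*=0$. Since $S>e^{-\theta}$, for any given $c>0$ and $x>0$ we obtain $g_c(x)>g_0(x)$ once $\varepsilon$ is small. These firms also satisfy the condition $\mu>r$ of the conjecture.

For $x\ge\theta$, the bounds in parts 1 and 3 are $\mathsf P(N\ge3)$ and $\mathsf P(N\ge1)$, where $N$ is Poisson with mean $\theta$. Write $\Pi(\theta)=\mathsf P(N\ge3)$.

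**Corollary 1.** *For every $c>0$ and $q\in(0,1)$,*
$$
1-e^{-\Pi^{-1}(q)}\ \le\ \Gamma_c(q)\ \le\ q+B^{-1}(q).
$$
*In particular, (1) holds uniformly in $c>0$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Theorem 3 with $c_*=0$ and $x\ge\theta$, and let $\theta\uparrow\Pi^{-1}(q)$. Both $B(\theta)$ and $\Pi(\theta)$ equal $\theta^3/6+O(\theta^4)$ near zero, which gives (1). $\square$

The figures in the introduction follow from $\Pi(0.19)<0.001<B(0.194)$.

**Corollary 2.**

1. *For every $c>0$, there are well-capitalized firms with $s_0$ arbitrarily small and $s_c\le2s_0/\log^2(e/s_0)$.*
2. *For every $q\in(0,1)$, there is $c_1>0$ such that, for each $c_2>c_1$ and $x>0$, some firm has $g_{c_1}(x)<q$ and $g_{c_2}(x)>1-q$.*

*Proof.* For part 1, take $c_*=0$ and $x>\theta$. The function $s/\log^2(e/s)$ is increasing on $(0,1]$. At $s=S(\theta)$ it is at least $S(\theta)/(1+\theta)^2>e^{-\theta}/2$. Theorem 3 therefore gives the inequality for small $\varepsilon$. When $\theta$ is large, $s_c$ is small, and then so is $s_0$ by Theorem 2.

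For part 2, choose $\theta$ with $e^{-\theta}<q$, and then take $c_1=c_*>e^{2\theta}/q$. $\square$

## 5. Discussion

### 5.1. Analysis of the extremal firm

The following informal picture explains the construction. When $\varepsilon=0$ in (7), the protection given by extra cash exactly offsets its interest cost, so all barriers in $[0,\theta]$ are equally valuable. A little Brownian noise breaks the tie. Without loans, the noise makes very low reserves too dangerous, and the firm keeps a buffer of about $\theta$. With loans, it can withstand the noise near zero. It then pays out the buffer, and the first jump ruins it.

For small $\theta$, losses arrive at a rate of about $\theta$. A firm with buffer $\theta$ fails only if a second loss arrives while it is recovering from the first. Recovery takes a time of order $\theta$, so this firm fails at a rate of order $\theta^3$. A firm without a buffer fails at a rate of about $\theta$. This is the source of the cube root.

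The shareholders gain very little from the switch. The estimates in Section 6.4 give $V_c(x)-V_0(x)=O(\varepsilon L)$, while the bankruptcy probability changes by a fixed amount.

### 5.2. Analysis of the lower bound

Part 1 of Theorem 1 does not involve loans. It says that if the optimal cash ceiling $b_0$ is large relative to the going-concern value $\beta_0$, then the firm must be at substantial risk, whatever its loss distribution. This is in the spirit of Acharya et al. (2012), who found that larger cash holdings are associated with higher credit risk.

The proof of part 2 applies to every policy with loans whose net value is at least $V_0(x)$. In particular, it covers the greedy policy of Ernst et al., which ignores repayment, whenever that policy does not destroy net value.

### 5.3. Extensions

We have not determined $\Gamma_c(q)$ exactly for fixed $q$, nor the best constant in Theorem 2. We make no claim about Theorem 2 for $x\le b_0$. It would also be of interest to characterize the loss distributions for which Proposition 1 remains true.

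## 6. Proofs

### 6.1. Proof for Lemma 2

Fix $y>0$ and a policy. Let $T=\inf\{t:X(t)\le y\}\le\tau$ and $\rho=1-\mathsf Ee^{-T}$. By (5) and the monotonicity of $k$ and $F_c$,
$$
\int k\,dm\le\rho\,k(y)+(1-\rho)F_c(y),\qquad 0\le\rho\le s. \tag{8}
$$
Taking the supremum over policies and initial reserves gives $\beta_c\le\max\{k(y),F_c(y)\}$.

We claim that $k(y)\ge\beta_c$ for small $y$. This is clear if $k(0+)=\infty$. Otherwise $F_c(y)\le k(0+)(1-\mathsf Ee^{-\zeta})$, where $\zeta=\inf\{t:y+Y(t)+ct\le0\}$. This bound tends to zero with $y$ because $\sigma>0$, and the claim follows. Thus $b_c$ exists and is unique. For $y>b_c$ we have $k(y)<\beta_c$, so $F_c(y)=\beta_c$.

To prove (6), fix $y>b_c$. Set $T_0'=0$ and
$$
T_n=\inf\{t\ge T_{n-1}':X(t)>y\},\qquad T_n'=\inf\{t\ge T_n:X(t)\le b_c\}.
$$
On $\{T_n<\infty\}$ we have $T_n'\le\tau$ and $F_c(X(T_n))=\beta_c$. Since $F_c\le\beta_c$,
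$$
M(T_n)-M(T_n')\ge\int_{T_n}^{T_n'}e^{-t}\,[\beta_c-k(X(t))]\,dt .
$$
The integrand is nonnegative. Since $X$ is càdlàg, the intervals $[T_n,T_n')$ cover $\{t:X(t)>y\}$. By (5), the expectations of the left sides sum to at most $F_c(x)-\int k\,dm$. Hence
$$
\int_{(y,\infty)}(\beta_c-k)\,dm\le F_c(x)-\int k\,dm .
$$
Letting $y\downarrow b_c$ completes the proof. $\square$

### 6.2. Proof for Theorem 1, part 1

Here $c=0$. By changing the unit of money, we may assume that $\beta_0=1$, so that $b:=b_0=\theta$.

**Step 1.** We show that
$$
g_0(x)\ge G(b). \tag{9}
$$
Fix $y>b$, and let $\mathbf e$ be an independent exponential time of rate one. Define
$$
\xi=\int_0^{\mathbf e}\mathbf 1\Big\{Y(u)-\inf_{u\le t\le\mathbf e}Y(t)>y\Big\}\,du,
$$
which does not depend on the policy. On $\{\tau>\mathbf e\}$, every time $u$ counted by $\xi$ has $X(u)>y$, since dividends only lower the reserve. Thus $\mathsf E[\xi;\tau>\mathbf e]\le m(y,\infty)$, and for every $h>0$,
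$$
s=\mathsf P(\tau>\mathbf e)\le\mathsf P(\xi\le h)+m(y,\infty)/h .
$$
Along a maximizing sequence, $m(y,\infty)\to0$ by (6). Letting $h\downarrow0$ afterwards gives $s_0(x)\le\mathsf P(\xi=0)$.

If $\xi=0$, then by right-continuity the drawdown of $Y$ does not exceed $y$ up to time $\mathbf e$. Hence $s_0(x)\le1-G(y)$. Since $G$ is continuous, letting $y\downarrow b$ gives (9).

**Step 2.** A barrier policy cannot earn more than $V_0$. By (3), this means that
$$
W(y)\le(1+y)W'(y),\qquad y>0. \tag{$*$}
$$
Define
$$
H(y)=1+\int_0^yW(u)\,du-(1+b)W(y).
$$
Then $H(0)=1$, and $G(b)\ge H(b)$ by $(*)$.

The function $k$ is integrable near zero, and its Laplace transform is $(\psi(\lambda)-1)/\lambda^2-\sigma^2/2$. The transform of $W'$ is $\lambda/(\psi(\lambda)-1)$. Therefore
$$
\frac{\sigma^2}{2}W'(y)+\int_0^yk(y-u)W'(u)\,du=1,\qquad y\ge0. \tag{10}
$$
Since $k(b)=1$, on $(0,b]$ we can write $k(u)=1+b-u+\kappa(u)$, where $\kappa(u)=\int_u^b\bar\nu(z)\,dz\ge0$. Substituting this in (10) gives
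$$
H(y)=\frac{\sigma^2}{2}W'(y)+\int_0^y\kappa(y-u)W'(u)\,du,\qquad0\le y\le b .
$$
Integrate over $[0,b]$ and use $W\le(1+b)W'$ on this interval. We obtain
$$
\int_0^bH(y)\,dy=\frac{\sigma^2}{2}W(b)+\int_0^b\kappa(b-u)W(u)\,du\le(1+b)H(b).
$$
Integrating the left side by parts yields
$$
H(b)\ge\int_0^by\,(-H'(y))\,dy. \tag{11}
$$

**Step 3.** Write $W(y)=(1+y)\omega(y)$. Then $\omega(0)=0$, and $\omega'\ge0$ by $(*)$. Moreover,
$$
-H'(y)=(b-y)\omega(y)+(1+b)(1+y)\omega'(y).
$$
Let $\ell=(b^3/6)/(1+b+b^2/2)$. By Fubini's theorem,
$$
\int_0^b(y-\ell)(-H'(y))\,dy=\int_0^bP(t)\,\omega'(t)\,dt,
$$
where
$$
P(t)=(1+b)(1+t)(t-\ell)+\int_t^b(y-\ell)(b-y)\,dy .
$$
The choice of $\ell$ makes $P(0)=0$. Also $P'(t)=(1+t)(1+b+t-\ell)>0$, because $\ell\le b/3$. Thus $P\ge0$, and (11) gives $H(b)\ge\ell(1-H(b))$. We conclude that
$$
g_0(x)\ge G(b)\ge H(b)\ge\frac{\ell}{1+\ell}=B(\theta). \qquad\square
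$$

### 6.3. Proof for Theorem 2

Below, $K$ denotes absolute constants that may change from line to line. For $h>0$, let $Y^h$ be obtained from $Y$ by replacing each loss $z$ with $z\wedge h$. Its mean drift is $h+k(h)>0$. Put
$$
\bar\mu=b_0+\beta_0,\qquad v=\bar\mu^2+\sigma^2+\int(z\wedge b_0)^2\,\nu(dz).
$$
We compare both $s_0=s_0(x)$ and $s_c=s_c(x)$ with $\bar\mu^2/v$.

**Step 1.** The process $Y^{b_0}$ has mean drift $\bar\mu$. Let $D$ be its drawdown, and let $T$ be the first time that $D\ge b_0$. The truncation does not change $T$, so $\mathsf Ee^{-T}=G(b_0)$. We have $D\le\bar\mu$ before $T$ and $D(T)\le2\bar\mu$. Itô's formula gives
$$
4\bar\mu^2G(b_0)\ge\mathsf E[e^{-T}D(T)^2]=\mathsf E\int_0^Te^{-t}\,[v-(\bar\mu+D(t))^2]\,dt\ge(v-4\bar\mu^2)(1-G(b_0)).
$$
Together with (9), this yields
$$
s_0\le4\bar\mu^2/v. \tag{12}
$$

**Step 2.** By the Cauchy–Schwarz inequality,
$$
k(y)\le\bar\mu+\int_{z>y}(z\wedge b_0)\,\nu(dz)\le\sqrt{v(1+\bar\nu(y))}.
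$$
A second application, with (4), gives $\int k\,dm\le\sqrt{sv}$ for every policy. Since $x>b_0\ge b_c$, we have $F_c(x)=\beta_c$, and so
$$
\beta_c\le\sqrt{s_cv}. \tag{13}
$$
The case $c=0$ shows that $s_0>0$.

If $\beta_c\ge\bar\mu/2$, then (12) and (13) give $s_c\ge s_0/16$, and we are done. We are also done if $s_c\ge1/2$. Since $y+k(y)$ is nonincreasing, $b_c+\beta_c\ge\bar\mu$. We may therefore assume that $b_c\ge\bar\mu/2$ and $s_c\le1/2$.

Let $w=\beta_c-F_c$ on $\mathbb R$, and let $f=(k-\beta_c)^+$ on $(0,\infty)$. Both vanish beyond $b_c$. Applying (8) along a maximizing sequence gives $w\le s_c(f+w)$ on $(0,\infty)$. Hence
$$
0\le w\le\beta_c\ \text{ on }\mathbb R,\qquad w\le2s_cf\ \text{ on }(0,\infty). \tag{14}
$$

**Step 3.** With $\kappa_h(u)=\int_u^h\bar\nu(z)\,dz$, the generator of $-Y^h$ is
$$
\mathcal D_h\varphi(y)=-(h+k(h))\varphi'(y)+\frac{\sigma^2}{2}\varphi''(y)+\int_0^h\varphi''(y+u)\kappa_h(u)\,du .
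$$
Let $h>b_c$, and let $\varphi\in C^2(\mathbb R)$ be nonnegative with support in $(0,\infty)$. We claim that
$$
\int_{\mathbb R}w\,\mathcal D_h\varphi\,dy\ge\int_0^h(k-\beta_c)\varphi\,dy. \tag{15}
$$
By a partition of unity, it suffices to consider two cases.

First suppose that $\varphi$ is supported in $(b_c,\infty)$. For $y\le b_c$ we then have $\mathcal D_h\varphi(y)=\int\varphi(y+z\wedge h)\,\nu(dz)\ge0$. The left side of (15) is nonnegative and the right side is nonpositive.

Next suppose that $\varphi$ is supported in $(\epsilon,h-\epsilon)$ for some $\epsilon>0$. Let $T$ be the exit time of $Y$ from $(-\epsilon,\epsilon)$. Apply (5) to the policy that neither borrows nor pays. For $y$ in the support of $\varphi$, it gives
$$
F_c(y)\ge\mathsf E\Big[\int_0^{t\wedge T}e^{-u}k(y+Y^h(u))\,du+e^{-(t\wedge T)}F_c(y+Y^h(t\wedge T))\Big].
$$
We may use $Y^h$ here because a loss larger than $h$ ruins the firm whether or not it is truncated. Multiply by $\varphi(y)$ and integrate. The function $z\mapsto\int\varphi(y)F_c(y+z)\,dy$ is bounded and has two bounded continuous derivatives. Applying Dynkin's formula to it, dividing by $t$ and letting $t\downarrow0$, we find
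$$
\int F_c\,\mathcal D_h\varphi\,dy+\int(k-F_c)\varphi\,dy\le0 .
$$
Since $\int\mathcal D_h\varphi\,dy=0$ and $F_c\le\beta_c$, this proves (15).

Letting $h\downarrow b_c$ in (15) gives
$$
\int f\varphi\,dy\le\int w\,\mathcal D_{b_c}\varphi\,dy. \tag{16}
$$

**Step 4.** Let $\chi(u)=e^{u-1}-u-(u-1)^2/2$ for $u\ge1$, and $\chi(u)=0$ for $u<1$. Then $\chi\in C^2$, $\chi'\ge0$ and $0\le\chi''(u)\le e^u$. Moreover, $e^u\le K\chi(u)$ for $u\ge2$.

The integral $\int f(y)\chi(\alpha y)\,dy$ increases continuously from $0$ to $\infty$ with $\alpha$. Choose $\alpha>0$ so that it equals $v$, and take $\varphi(y)=\chi(\alpha y)$ in (16). We obtain
$$
v\le\alpha^2\Big(\frac{\sigma^2}{2}+\int_0^{b_c}e^{\alpha u}\kappa_{b_c}(u)\,du\Big)\int_{\mathbb R}e^{\alpha y}w(y)\,dy .
$$
Split each integral at $2/\alpha$. On $(0,b_c)$ we have $f(u)=\kappa_{b_c}(u)+b_c-u$, and also $\sigma^2/2+\int_0^{b_c}\kappa_{b_c}\le v$. The term in parentheses is therefore at most $Kv$. By (14), the last integral is at most $K(\beta_c/\alpha+s_cv)$. Using (13), we get $1\le K(\alpha\sqrt{s_cv}+\alpha^2s_cv)$, and hence
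$$
s_c\ge\frac1{K\alpha^2v}. \tag{17}
$$

To bound $\alpha$, note that
$$
v\ge\int_{b_c/2}^{b_c}(b_c-y)\chi(\alpha y)\,dy\ge\frac{b_c^2}{8}\,\chi(\alpha b_c/2).
$$
Since $b_c\ge\bar\mu/2$ and $v\ge\bar\mu^2$, this gives $\alpha\bar\mu\le K\log(ev/\bar\mu^2)$. Then (17) becomes
$$
s_c\ge\frac{\bar\mu^2/v}{K\log^2(ev/\bar\mu^2)} .
$$
The right side increases with $\bar\mu^2/v$, so (12) completes the proof. $\square$

### 6.4. Proof for Theorem 3

Fix $x>0$ and $c\ge0$. All asymptotic notation refers to $\varepsilon\downarrow0$, with constants that may depend on $\theta,c_*,c$ and $x$. Put
$$
p=e^\theta,\qquad y_c=\frac{2\varepsilon L}{p+c},\qquad y_c^-=(1-L^{-1/2})\,y_c,
$$
so that $\eta=y_{c_*}^-$. Direct integration in (7) gives
$$
k(y)-(1+\bar\nu(y))=\delta+e^{\theta-\eta}(\eta-y)^+-(y-\theta)^+ .
$$
By (4), every policy therefore satisfies
$$
\int k\,dm=1-\gamma+\delta s+e^{\theta-\eta}\int(\eta-y)^+m(dy)-\int(y-\theta)^+m(dy). \tag{18}
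$$

The drift of $Y$ between jumps is $p_\varepsilon=k(0+)=\delta+e^{\theta-\eta}(1+\eta)=p+O(\delta)$. For $u\in C_b^2[0,\infty)$, let
$$
\mathcal Gu(y)=\varepsilon u''(y)+(p_\varepsilon+c)u'(y)-e^{\theta-\eta}u(y)+\int_0^yu(y-z)\,\nu(dz).
$$
Extend $u$ by zero to $(-\infty,0)$, and apply Itô's formula to $e^{-t}u(X(t))$ up to $\tau$. If $u$ is nonincreasing on $[0,\infty)$, then every policy in $\mathcal A_c$ satisfies
$$
u(0)\gamma\ge u(x)+\int\mathcal Gu\,dm. \tag{19}
$$
Let $\pi_a$ be the policy that borrows at rate $c$ and pays dividends at the barrier $a$. For this policy and any $u\in C^2[0,a]$,
$$
u(0)\gamma=u(x\wedge a)+\int\mathcal Gu\,dm-u'(a)A, \tag{20}
$$
where $A=\mathsf E\int_{(0,\tau]}e^{-t}dZ_+(t)$. By Lemma 1, $A\le a+p_\varepsilon+c$.

**Step 1.** We show that, for small $\varepsilon$, every policy in $\mathcal A_c$ satisfies
$$
p\,\eta\,m(0,y_c^-]\le\gamma. \tag{21}
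$$
Take $u(y)=e^{-Ry}$ with $R=(p+c)(1+1/L)/\varepsilon$. Since $p>1$, for small $\varepsilon$ we have
$$
\mathcal Gu\ge[R(\varepsilon R-p_\varepsilon-c)-p]\,u=\frac{(p+c)^2+o(1)}{\varepsilon L}\,u\ge\frac{u}{\varepsilon L}.
$$
By (19), $m(0,y_c^-]\le\varepsilon Le^{Ry_c^-}\gamma$. Now $Ry_c^-\le2L-2\sqrt L+2$ and $p\eta\le2\varepsilon L$. The left side of (21) is thus at most $2e^2L^2e^{-2\sqrt L}\gamma$, which proves (21).

**Step 2.** We show that $\gamma=O(\varepsilon)$ under both $\pi_{y_c}$ and $\pi_\theta$. Take $u(y)=e^{-Ry}$, now with $R=(p_\varepsilon+c)/\varepsilon$. The derivative terms in $\mathcal Gu$ cancel, so $\mathcal Gu\le p/R$. For either barrier $a$ and small $\varepsilon$, we have $x\wedge a\ge y_c$. Since $Ry_c=2L+o(1)$, equation (20) gives
$$
\gamma\le p/R+(1+RA)e^{-Ry_c}=O(\varepsilon).
$$

**Step 3.** Suppose that $c\le c_*$, so that $\eta\le y_c^-$. By (18) and (21), every policy has $\int k\,dm\le1+\delta s$. Let $\bar m$ and $\bar s$ denote $m$ and $s$ under $\pi_\theta$. By (18) and Step 2,
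$$
1+\delta\bar s-O(\varepsilon)\le F_c(x)\le1+\delta s_c(x). \tag{22}
$$
Since $\varepsilon=o(\delta)$, it follows that $s_c(x)\ge\bar s-o(1)$.

To estimate $\bar s$, note that $S'(y)=e^{-\theta}(\theta-y)$ vanishes at $\theta$. Integration by parts gives
$$
pS'(y)-pS(y)+\int_0^yS(y-z)e^{\theta-z}\,dz=-1,\qquad0\le y\le\theta .
$$
Hence $\mathcal GS=-1+cS'+o(1)$ uniformly on $[0,\theta]$, and (20) yields
$$
\bar s=S(x\wedge\theta)+c\int S'\,d\bar m+o(1). \tag{23}
$$
With $c=0$, this proves the first claim of part 1. Then (22) gives $\beta_0\ge1=k(\theta+\delta)$ for small $\varepsilon$. Thus $b_0\le\theta+\delta$, which is the second claim.

With $c=c_*>0$, equation (23) gives $\int S'\,d\bar m\le1/c_*+o(1)$. Since $\bar\nu\le e^{2\theta}S'$ on $[0,\theta]$, equation (4) and Step 2 show that $1-\bar s\le e^{2\theta}/c_*+o(1)$. This proves part 2.

**Step 4.** Suppose that $c>c_*$, and let $h=\eta-y_c$. For small $\varepsilon$, $h$ is positive and of exact order $\varepsilon L$. In particular, $\varepsilon$ and $\delta$ are $o(h)$, and $\eta-y_c^-=(1+o(1))h$.

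Under $\pi_{y_c}$ the reserve stays below $\eta$, so (4) reads $e^{\theta-\eta}s=1-\gamma$. By (18) and Step 2,
$$
F_c(x)\ge(1-\gamma)(1+h)=1+(1-o(1))h .
$$
For an arbitrary policy, (4) gives $1-s\ge(e^{\theta-\eta}-1)\,m(0,\eta]$. Combining this with (18) and (21), we get
$$
\int k\,dm\le1+\delta+(\eta-y_c^-)\,e^{\theta-\eta}\,m(0,\eta]\le1+\delta+(\eta-y_c^-)\,\frac{1-s}{1-e^{\eta-\theta}} .
$$
Pass to the limit along a maximizing sequence and compare the two bounds on $F_c(x)$. After division by $h$, we obtain $g_c(x)\ge1-e^{-\theta}-o(1)$. This proves part 3. $\square$
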